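\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hth}{\widehat{\theta}}

\title{On estimators with local large bandwidth matrices\\ for varying multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large bandwidth removes a direction from a kernel estimator. Under a multi-index model this lowers the dimension in the convergence rate to the number $r$ of indices. We prove that the same reduction is possible when the irrelevant directions change from point to point. The regression function or conditional density is assumed to be constant, or polynomial, along an unknown family of disjoint flat leaves of codimension $r$. The family must be locally Lipschitz outside a closed null set, but our bounds do not depend on how fast it turns. A data-driven estimator that combines windows with all centers and all bandwidth matrices has mean integrated squared error $O((\log n/n)^{2\beta/(2\beta+r)})$. This holds for every smoothness $\beta$ and every design supported on a compact subset of the domain, and in regression it is minimax optimal up to the logarithm. For designs with bounded density on a symmetric convex body, and for the manifold-index model, the constant is polynomial in the number of variables.
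\end{abstract}

\section{Introduction}

Given observations $(Y_i,Z_i)$ with $Z_i\in\R^d$, the kernel regression estimator at $x$ averages the $Y_i$ with weights proportional to $k(H^{-1}(x-Z_i))$. For the uniform kernel $k$ the average is taken over an ellipsoid, whose shape is set by the bandwidth matrix $H$. The ellipsoid can be made long in any direction in which the regression function does not change.

\cite{hall2004} and \cite{hall2007} showed that cross-validation uses this freedom to smooth out irrelevant variables. \cite{conn2019} obtained a rate depending only on the number of indices when a full matrix is cross-validated. \cite{moriyama2026} studied regression and conditional density estimators with diverging bandwidth matrices, and derived their pointwise rates under a multi-index model.

That paper contains two hints of a larger phenomenon. It remarks that pointwise estimation does not need the limiting model to hold globally. It also simulates the function $\sin\{2\pi(x_1+x_2)/(1+x_3)\}$ as a model with two indices. This function is constant on a \emph{hyperplane} through each point, so one small bandwidth would do if the matrix could turn with the point. We ask whether the number of directions that are relevant \emph{at each point} determines the attainable rate, when these directions are unknown and together may span all of $\R^d$.

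A model of this kind was proposed by \cite{kokot2026} under the name of continuous index learning. To our knowledge, its intrinsic rates have been studied only when the index is the nearest-point projection onto a manifold. Curves are treated by \cite{kereta2021} and \cite{wu2024}. \cite{kokot2026} state an intrinsic rate for manifolds, whose proof is disputed by \cite{wu2026}. The strongest result we know is that of \cite{wu2026}. For an $r$-dimensional manifold they give an efficient algorithm with risk $n^{-4/(r+4)}$ up to logarithms, and with constants polynomial in $d$. They also identify the minimax exponent at this smoothness. Their algorithm needs at least $r$ response variables, a link differential of full rank outside a finite set, bounded noise, and a design that fills a tube. Some restriction on the index is unavoidable, since the minimax rate for general smooth compositions depends on $d$ (\citealt{juditsky2009}).

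We determine the rate in the general model, where the level sets of the index are flat but need not be normal to any manifold. Theorem 2 gives the $r$-dimensional rate, up to a logarithm, for regression and for conditional densities. It allows any smoothness, a scalar response and an arbitrary design, and it has no nondegeneracy condition. Its constant is the same for all families of leaves.

The main difficulty is geometric. When $r\ge2$, two disjoint leaves can almost touch at a large angle, as skew lines do. A thin window around one leaf then does not contain the neighbouring leaves, and it is not clear that about $h^{-r}$ windows of width $h$ can cover the design. We prove that windows around \emph{randomly chosen} leaves do so. A second difficulty is that the target need not be close to a polynomial on a long window. We prove that it is close to a rational function of bounded degree.

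Section 2 constructs the estimator and proves an oracle inequality that holds on every ellipsoid. Section 3 defines the model and proves the main theorem. Section 4 bounds the dependence on the number of variables, and Section 5 lists what remains open.

\section{Estimator with all bandwidth matrices in regression or conditional density estimation}

\subsection{Setting}

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d., where $n=2m$ for simplicity. We estimate a function $\theta$ on $\R^d$ with $|\theta|\le B$, and the loss is $\int(\hth-\theta)^2\dd\mu$. Two problems are treated together. In each we define points $X_i$ with law $\mu$ and two linear functionals $\mu_i,T_i$ of a bounded function $u$.

\emph{Regression.} Here $\theta(z)=\E[Y|Z=z]$, $\mu$ is the law of $Z$, and $\E[e^{t(Y-\theta(Z))}|Z]\le e^{\sigma^2t^2/2}$ for all real $t$. Set
$$X_i:=Z_i,\qquad \mu_i(u):=u(Z_i),\qquad T_i(u):=Y_iu(Z_i),\qquad \kappa:=\sigma^2/2.$$

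\emph{Conditional density estimation.} Here $\theta(y,z)$ is the density of $Y\in\R^{d_1}$ given $Z=z\in\R^{d-d_1}$. The measure $\mu$ is the product of the uniform law on $[0,1]^{d_1}$ and the law of $Z$. With auxiliary independent uniform variables $V_i$ on this cube, set
$$X_i:=(V_i,Z_i),\quad \mu_i(u):=\int_{[0,1]^{d_1}}u(y,Z_i)\dd y,\quad T_i(u):=u(Y_i,Z_i)1\{Y_i\in[0,1]^{d_1}\},\quad \kappa:=B.$$

In both problems $\mu_i$ is a random probability measure with mean $\mu$, and $\E[T_i(u)|Z_i]=\mu_i(u\theta)$. For $|u|\le 2B$ and $0<\eta\le1/(2B)$ we also have
\begin{equation}\label{mgf}
\E[\exp\{\eta T_i(u)\}|Z_i]\le\exp\{\eta\mu_i(u\theta)+\kappa\eta^2\mu_i(u^2)\}.
\end{equation}
For densities this follows from $e^w\le1+w+w^2$ for $|w|\le1$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}(x,h)$ for an open ball, and $\omega_j$ for the volume of the unit ball of $\R^j$. The volume of a set $A$ is $|A|$, and its $s$-dimensional volume is $|A|_s$.

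\subsection{The estimator}

The \emph{window} with center $c$ and regular bandwidth matrix $H$ is $E(c,H):=\{x:\|H^{-1}(x-c)\|\le1\}$. Fix an integer $D\ge0$. A \emph{band} is a tuple $\psi=(c,H^{-1},P,Q,\varepsilon)$, where $P,Q$ are polynomials on $\R^d$ of degree at most $D$ and $\varepsilon\ge0$. The number of its real parameters is
$$v:=d^2+d+1+2\binom{d+D}{D}.$$
A band assigns an interval $I_\psi(x)\subset[-B,B]$ to each point, with end points in the grid $\{jB/n:j\in\mathbb{Z},\,|j|\le n\}$. Suppose $x\in E(c,H)$ and $Q(x)>0$. The left end is then the largest grid point not above $P(x)/Q(x)-\varepsilon$, or $-B$ if there is none. The right end is the smallest grid point not below $P(x)/Q(x)+\varepsilon$, or $B$ if there is none. At all other points $I_\psi(x):=[-B,B]$.

The first half of the sample reduces the bands to a finite set $\mathcal{D}$. It contains one representative for each value taken by $(I_\psi(X_1),\dots,I_\psi(X_m))$. The representatives can be chosen semialgebraically in the data, hence measurably.

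The second half gives weights to these bands. Start with $w_{m+1}(\psi):=1$ for $\psi\in\mathcal{D}$. For $i=m+1,\dots,n$, let $\hth_i(x)$ be the smallest minimizer over $a\in\R$ of
$$\sum_{\psi\in\mathcal{D}}w_i(\psi)\dist(a,I_\psi(x))^2 .$$
It lies in $[-B,B]$. Define $u_{i,\psi}(x)$ so that $\hth_i(x)+u_{i,\psi}(x)$ is the point of $I_\psi(x)$ nearest to $\hth_i(x)$, and put
$$w_{i+1}(\psi):=w_i(\psi)\exp\left[\eta\left\{T_i(u_{i,\psi})-\mu_i(u_{i,\psi}\hth_i)-\tfrac12\mu_i(u_{i,\psi}^2)\right\}\right],\qquad
\eta:=\min\left\{\frac1{2B},\frac1{2\kappa+8B^2}\right\}.$$
The estimator is $\hth:=m^{-1}\sum_{i=m+1}^n\hth_i$. Apart from the data it depends only on $B$, $\kappa$ and $D$.

\begin{remark}
If only $\varepsilon=0$ and $D=0$ were used, then up to rounding $\hth_i(x)$ would be an average of constants with weights $w_i(\psi)k(H^{-1}(x-c))$, where $k$ is the uniform kernel. This is a kernel smoother in which each term has its own bandwidth matrix. The weighting adapts the specialists algorithm of \cite{freund1997}, which \cite{kuzborskij2020} and \cite{chatterjee2022} used for local adaptation. The use of the balance equation \eqref{balance} below is in the spirit of \cite{vovk2005}. We allow $\varepsilon>0$ so that the bias is not counted repeatedly where many windows overlap.
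\end{remark}

\begin{lemma}
Suppose $v\le n$. Then $\log\#\mathcal{D}\le Cv\log n$. With probability at least $1-1/n$, every band $\psi$ and its representative $\psi'$ satisfy $\mu(I_\psi\ne I_{\psi'})\le Cv\log n/n$. Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The interval $I_\psi(x)$ is determined by the signs of $\|H^{-1}(x-c)\|^2-1$, of $Q(x)$, and of $P(x)-(a\pm\varepsilon)Q(x)$ for $a$ in the grid. These are $4n+4$ polynomials of degree at most $4$ in the $v$ parameters. By Warren's bound (\citealt{goldberg1995}), $\ell\ge v$ such polynomials have at most $(32e\ell/v)^v$ patterns of signs in $\{-,0,+\}$. Hence the bands have at most $\tau:=(700n^2)^v$ different restrictions to any $n$ points. This proves the first claim.

It also shows that the sets $\{I_\psi\ne I_{\psi'}\}$, over all pairs of bands, cut out at most $\tau^2$ subsets of any $2m$ points. By the $\varepsilon$-net theorem (\citealt{blumer1989}), the probability that one of them has measure above $\Delta$ and contains none of $X_1,\dots,X_m$ is at most $2\tau^22^{-m\Delta/2}$. Take $\Delta=2m^{-1}\log_2(2n\tau^2)$.
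\end{proof}

\begin{theorem}
Let $E$ be any window. Suppose $P,Q$ are polynomials of degree at most $D$ such that $Q>0$ and $|\theta-P/Q|\le\varepsilon$ at $\mu$-almost every point of $E$. Then,
$$\E\int_E\left(|\hth-\theta|-2\varepsilon\right)_+^2\dd\mu\le C\,\frac{v\log n}{n},$$
where $C$ depends only on $B$ and $\kappa$.
\end{theorem}

\begin{proof}
We may assume $v\le n$, since the left side is at most $4B^2$. Condition on $X_1,\dots,X_m$. The function minimized by $\hth_i(x)$ is differentiable, so
\begin{equation}\label{balance}
\sum_{\psi\in\mathcal{D}}w_i(\psi)u_{i,\psi}(x)=0\quad\text{for every }x.
\end{equation}
Put $b_\psi:=\mu_i(u_{i,\psi}(\theta-\hth_i))$. Then $b_\psi^2\le4B^2\mu_i(u_{i,\psi}^2)$ and $|\eta b_\psi|\le1/2$. By \eqref{mgf} and the choice of $\eta$, the mean of $w_{i+1}(\psi)/w_i(\psi)$ given $Z_i$ and the earlier observations is at most
$$\exp\{\eta b_\psi-\eta(\tfrac12-\kappa\eta)\mu_i(u_{i,\psi}^2)\}\le\exp(\eta b_\psi-\eta^2b_\psi^2)\le1+\eta b_\psi .$$
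By \eqref{balance}, $\sum_\psi w_i(\psi)b_\psi=0$. Thus the total weight is a supermartingale. Jensen's inequality gives, for each $\psi'\in\mathcal{D}$,
\begin{equation}\label{gain}
\eta\sum_{i=m+1}^n\E\int\left\{u_{i,\psi'}(\theta-\hth_i)-\tfrac12u_{i,\psi'}^2\right\}\dd\mu=\E\log w_{n+1}(\psi')\le\log\#\mathcal{D}.
\end{equation}

Write $u=u_{i,\psi'}(x)$, and let $\theta^*$ be the point of $I_{\psi'}(x)$ nearest to $\theta(x)$. Since $\hth_i+u$ is the projection of $\hth_i$ onto this interval, $u(\theta^*-\hth_i)\ge u^2$. The integrand in \eqref{gain} is therefore at least
$$\tfrac12u^2-|u|\,|\theta-\theta^*|\ge\tfrac14u^2-\dist(\theta,I_{\psi'})^2.$$
The squared distance to an interval is convex, and so
\begin{equation}\label{dist}
\E\int\dist(\hth,I_{\psi'})^2\dd\mu\le4\int\dist(\theta,I_{\psi'})^2\dd\mu+\frac{4\log\#\mathcal{D}}{\eta m}.
\end{equation}

Now let $\psi$ be the band given by $E,P,Q,\varepsilon$, and let $\psi'$ be its representative. We have $\theta\in I_\psi$ almost everywhere, and all distances in \eqref{dist} are at most $2B$. Removing the conditioning and using Lemma 1, we get $\E\int\dist(\hth,I_\psi)^2\dd\mu\le Cv\log n/n$. Almost everywhere on $E$ the length of $I_\psi$ is at most $2\varepsilon+2B/n$. Hence $|\hth-\theta|-2\varepsilon\le\dist(\hth,I_\psi)+2B/n$ there, which gives the result.
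\end{proof}

\section{Case of varying multi-index model in regression or conditional density estimation}

\subsection{The model}

Let $U\subset\R^d$ be open, $1\le r\le d-1$, $s:=d-r$, and let $q\ge0$ be an integer. Let $U_0\subset U$ be open with $|U\setminus U_0|=0$. Suppose that each $x\in U_0$ is assigned an $s$-dimensional linear subspace $N(x)$. We call $L_x:=x+N(x)$ the \emph{leaf} through $x$, and $N(x)^\perp$ the index space at $x$. We say that $\theta$ follows the \emph{varying multi-index model} of dimension $r$ and degree $q$ on $U$ if $U_0$ and $N$ can be chosen so that:
\begin{itemize}
\item[(V1)] the orthogonal projector onto $N(x)$ is a locally Lipschitz function on $U_0$;
\item[(V2)] for each convex open $W\subset U$ and each $x\in U_0\cap W$, the set $L_x\cap W$ lies in $U_0$, $N$ is constant on it, and $\theta$ agrees on it with a polynomial of degree at most $q$.
\end{itemize}
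In particular, two distinct leaves through points of $W$ do not meet in $W$. The Lipschitz constants in (V1) may be arbitrarily large and need not be bounded on $U_0$.

For $\beta>0$ let $\ell$ be the largest integer strictly below $\beta$. We call $\theta$ \emph{$(\beta,\lambda)$-smooth} on $U$ if it is $C^\ell$ and, whenever the segment $[x,x']$ lies in $U$, its Taylor polynomial of order $\ell$ at $x'$ approximates $\theta(x)$ within $\lambda\|x-x'\|^\beta$. Set
$$D_0:=2\ell\binom{\ell+r}{r}+q .$$

\begin{remark}
A constant $N$ and $q=0$ give the multi-index model. In the notation of \cite{moriyama2026}, $r=d_2$ in regression and $r=d_1+d_2$ in conditional density estimation. The following also belong to the model.
\begin{itemize}
\item[{\rm (a)}] Functions of $(x_1+x_2)/(1+x_3)$ on $\{x_3>-1\}$, with $r=1$.
\item[{\rm (b)}] Functions of the positive root $\xi$ of $\sum_jx_j\xi^j=1$ on $(0,\infty)^d$, such as the yield of a cash flow $x$. Here $r=1$. The normal vectors $(\xi,\dots,\xi^d)$ span $\R^d$, so no fixed direction is irrelevant.
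\item[{\rm (c)}] Functions of the complex number $\xi=(x_1+{\rm i}x_2)/(x_3+{\rm i}\tau)$ on $\R^3$, where $\tau>0$, with $r=2$. The leaves are skew lines, and they turn at speed of order $1/\tau$ near the origin. Their direction field $V=({\rm Re}\,\xi,{\rm Im}\,\xi,1)$ has $V\cdot{\rm curl}\,V\ne0$ everywhere, so they are not the normals of any surface.
\item[{\rm (d)}] Functions $g_0(\xi)+\sum_jg_j(\xi)x_j$, where $\xi$ is any of the above indices, with $q=1$.
\end{itemize}
\end{remark}

\subsection{Random leaves}

Fix a bounded convex open set $W\subset U$. The first lemma says that a set which takes up a small part of each leaf has small volume, however the leaves are arranged.

\begin{lemma}
Suppose {\rm (V1)} and {\rm (V2)}. Let $A\subset W$ be a Borel set, and let $\varphi\ge0$ be a Borel function on $U_0\cap W$ that is constant on each $L_z\cap W$. Then, with $\Gamma:=2(8d)^r$,
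$$\int_A\varphi(z)\dd z\le\Gamma\int_W\varphi(z)\frac{|L_z\cap A|_s}{|L_z\cap W|_s}\dd z .$$
\end{lemma}

\begin{proof}
Let $J$ be a polynomial of degree at most $r$ on a bounded convex open set $G\subset\R^s$. The inequality of \cite{brudnyi1973} states that $\sup_G|J|\le(4s|G|/|G'|)^r\sup_{G'}|J|$ for every $G'\subset G$ of positive measure. Let $G'$ be the set where $|J|$ is at most twice its mean. Then $|G'|\ge|G|/2$, and so
\begin{equation}\label{remez}
\sup_G|J|\le\frac{\Gamma}{|G|}\int_G|J|.
\end{equation}

Take $x\in U_0\cap W$, and use orthonormal coordinates $(t,y)\in N(x)\times N(x)^\perp$ with origin $x$. For $\xi$ in a small open ball $O\subset\R^r$ around $0$, the point $(0,\xi)$ lies in $U_0\cap W$ and its leaf is parametrized by
\begin{equation}\label{chart}
F(t,\xi):=(t,\ \xi+S(\xi)t),\qquad t\in\R^s.
\end{equation}
By (V1), the $r\times s$ matrix $S(\xi)$ is Lipschitz in $\xi$, and $S(0)=0$. The set $\Omega:=\{(t,\xi):\xi\in O,\ F(t,\xi)\in W\}$ is bounded and open, and its sections $\Omega_\xi$ are convex. The map $F$ is Lipschitz on $\Omega$, and it is injective there by (V2). By invariance of domain, $F(\Omega)$ is an open neighbourhood of $x$. It is a union of sets $L_z\cap W$.

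At almost every $\xi$ the map $S$ is differentiable, and the Jacobian of $F$ is
$$J_\xi(t)=\det\{I_r+\partial_\xi(S(\xi)t)\}.$$
This is a polynomial in $t$ of degree at most $r$, whatever the size of $\partial_\xi S$. Put $A_\xi:=\{t:F(t,\xi)\in A\}$. The area formula and \eqref{remez} give
\begin{align*}
\int_{A\cap F(\Omega)}\varphi&=\int_O\varphi(0,\xi)\int_{A_\xi}|J_\xi|\dd t\dd\xi
\le\Gamma\int_O\varphi(0,\xi)\frac{|A_\xi|}{|\Omega_\xi|}\int_{\Omega_\xi}|J_\xi|\dd t\dd\xi\\
&=\Gamma\int_{F(\Omega)}\varphi(z)\frac{|L_z\cap A|_s}{|L_z\cap W|_s}\dd z .
\end{align*}
The last step uses that the affine map $t\mapsto F(t,\xi)$ preserves ratios of volumes.

Countably many sets $G_1,G_2,\dots$ of the form $F(\Omega)$ cover $U_0\cap W$. The indicator of $G_j\setminus\bigcup_{i<j}G_i$ is constant on each $L_z\cap W$. Apply the last display on $G_j$ to $\varphi$ times this indicator, and sum over $j$.
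\end{proof}

\begin{remark}
Polynomial Jacobians along flat leaves are familiar from tube formulas and from decompositions in optimal transport (\citealt{caffarelli2002}; \citealt{klartag2017}; \citealt{ciosmak2021}). Disjointness alone does not give an inequality of this type: there are families of disjoint segments in $\R^3$ whose end points have positive volume (\citealt{larman1971}). Condition {\rm (V1)} excludes such behaviour and does not affect the constant.
\end{remark}

Let $\zeta$ be uniform on $W$, and define
$$\pi_h(x):=\mathbb{P}[\dist(x,L_\zeta)<h],\qquad a(z):=|L_z\cap W|_s/|W| .$$
The next lemma shows that a random leaf passes near each point with the same order of probability as for parallel leaves.

\begin{lemma}
Suppose {\rm (V1)}, {\rm (V2)} and $\mathbb{B}(x,h)\subset W$. Then, with $c_r>0$ depending only on $r$,
$$\pi_h(x)\ge c_r\,d^{-3r/2}\,h^r\cdot\frac1{|\mathbb{B}(x,h)|}\int_{\mathbb{B}(x,h)}a(z)\dd z .$$
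\end{lemma}

\begin{proof}
Lemma 2 with $A=\mathbb{B}(x,h)$ and $\varphi=a$ gives
$$\int_{\mathbb{B}(x,h)}a\le\frac{\Gamma}{|W|}\int_W|L_z\cap\mathbb{B}(x,h)|_s\dd z\le\Gamma\omega_sh^s\pi_h(x).$$
Divide by $|\mathbb{B}(x,h)|=\omega_dh^d$. The unit ball of $\R^d$ contains the product of an $s$-ball of radius $(1-1/d)^{1/2}$ and an $r$-ball of radius $d^{-1/2}$. Hence $\omega_d/\omega_s\ge e^{-1/2}\omega_rd^{-r/2}$, and the lemma follows.
\end{proof}

\subsection{Bias on a long window}

\begin{lemma}
Suppose {\rm (V1)}, {\rm (V2)} and that $\theta$ is $(\beta,\lambda)$-smooth on $U$. Let $L$ be the leaf through a point of $U_0\cap W$. Then there are polynomials $P,Q$ of degree at most $D_0$ such that
$$Q(z)>0\quad\text{and}\quad|\theta(z)-P(z)/Q(z)|\le\lambda\dist(z,L)^\beta$$
whenever both $z$ and its orthogonal projection onto $L$ lie in $W$.
\end{lemma}

\begin{proof}
Use the coordinates \eqref{chart}, so that $L=\{y=0\}$, and let $G:=\{t:(t,0)\in W\}$. For $t\in G$ put $c_\alpha(t):=\partial_y^\alpha\theta(t,0)/\alpha!$ and
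$$g(t,y):=\sum_{|\alpha|\le\ell}c_\alpha(t)y^\alpha .$$
Smoothness gives $|\theta-g|\le\lambda\|y\|^\beta$ at the points in question. It remains to show that $g$ is rational. Since $S$ is only Lipschitz, we cannot differentiate it repeatedly, and we use linear algebra instead.

Put $y_t(\xi):=\xi+S(\xi)t$, which is $O(\|\xi\|)$ for fixed $t$. By (V2) there are functions $e_\gamma(\xi)$ with $\theta(F(t,\xi))=\sum_{|\gamma|\le q}e_\gamma(\xi)t^\gamma$ on $\Omega$. Since $\beta>\ell$, for each $t\in G$ we have
\begin{equation}\label{germ}
\sum_{|\alpha|\le\ell}c_\alpha(t)\,y_t(\xi)^\alpha=\sum_{|\gamma|\le q}e_\gamma(\xi)t^\gamma+o(\|\xi\|^\ell)\qquad(\xi\to0).
\end{equation}
Consider the vector space of all real functions on $O$, modulo those that are $o(\|\xi\|^\ell)$. Expand each $y_t(\xi)^\alpha$ in powers of $t$. The resulting coefficients, together with the $e_\gamma$, span a finite-dimensional subspace that does not depend on $t$. In a basis of this subspace, \eqref{germ} becomes a linear system
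$$\Xi(t)c(t)=e(t).$$
The matrix $\Xi(t)$ has $\nu:=\binom{\ell+r}{r}$ columns, and its entries are polynomials of degree at most $\ell$. The entries of $e(t)$ are polynomials of degree at most $q$.

We claim that $\Xi(t)$ is injective for every $t\in G$. A vector in its kernel is a polynomial $f$ of degree at most $\ell$ with $f(y_t(\xi))=o(\|\xi\|^\ell)$. For small $\xi$, the space $N$ at $(t,y_t(\xi))$ is the graph of $S(\xi)$, and at $(t,0)$ it is the graph of $0$. Applying (V1) at $(t,0)$ gives $\|S(\xi)\|=O(\|y_t(\xi)\|)$. Hence
$$\|\xi\|\le\|y_t(\xi)\|+\|S(\xi)t\|=O(\|y_t(\xi)\|).$$
Near $0$ the map $y_t$ is continuous and injective, so it takes neighbourhoods of $0$ to neighbourhoods of $0$. Therefore $f(y)=o(\|y\|^\ell)$, and $f=0$.

It follows that $c=(\Xi'\Xi)^{-1}\Xi'e$ on $G$, where the prime denotes transposition. Put $Q:=\det(\Xi'\Xi)$. It is positive on $G$ and has degree at most $2\ell\nu$. By Cramer's rule, $P:=Qg$ is a polynomial of degree at most $2\ell(\nu-1)+(\ell+q)+\ell=D_0$.
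\end{proof}

\subsection{Convergence rate}

Let $K_0$ be a Borel set in the closed ball of center $x_0$ and radius $R_0$. For a leaf $L$, let $\Pi$ be the orthogonal projector onto its direction space. Let $E(L,h)$ be the window centered at the projection of $x_0$ onto $L$, with bandwidth matrix
$$H=\sqrt2\,\{R_0\Pi+h(I_d-\Pi)\}.$$
It has $s$ large and $r$ small axes, and it contains every point of $K_0$ within distance $h$ of $L$. Set $p:=1+2\beta/r$.

\begin{lemma}
Suppose the conditions of Lemma 4 and $D\ge D_0$. Let $M\ge1$ and $0<h_0\le1$. Suppose that for every $0<h\le h_0$,
\begin{itemize}
\item[{\rm (a)}] $\int_{K_0}\pi_h^{-p}\dd\mu\le(Mh^{-r})^p$;
\item[{\rm (b)}] if $L$ is the leaf through a point of $U_0\cap W$ and $\dist(L,K_0)<h$, then $\mu$-almost every point of $E(L,h)$ lies in $W$ together with its projection onto $L$.
\end{itemize}
Then, with $C$ depending only on $r,\beta,\lambda,B,\kappa$,
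$$\E\int_{K_0}(\hth-\theta)^2\dd\mu\le C\left(\frac{Mh_0^{-r}v\log n}{n}\right)^{2\beta/(2\beta+r)}.$$
\end{lemma}

\begin{proof}
Put $u:=(Mh_0^{-r}v\log n/n)^{1/(2\beta+r)}$. We may assume $u\le1$. Let $j_*$ be the largest integer with $2^{j_*}u\le1$, and let $\gamma:=(2\beta+r/2)/p$, so that $\gamma<r$. For $0\le j\le j_*$ set
$$b_j:=2^juh_0,\qquad n_j:=\lceil Mb_j^{-r}2^{\gamma j}\rceil,\qquad\varepsilon_j:=\lambda(\sqrt2b_j)^\beta .$$
Draw independent copies $L_1,L_2,\dots$ of $L_\zeta$, independent of the data. They are used only in this proof. The windows of level $j$ are the $E(L_i,b_j)$ with $i\le n_j$ and $\dist(L_i,K_0)<b_j$. By (b) and Lemma 4, Theorem 1 applies to each of them with $\varepsilon=\varepsilon_j$. Since $\gamma<r$, there are at most $CM(uh_0)^{-r}$ windows in all.

Let $\rho_j$ be the expected $\mu$-measure of the part of $K_0$ that is not covered at level $j$. By (a) and the inequality $e^{-x}\le Cx^{-p}$,
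$$\rho_j\le\int_{K_0}e^{-n_j\pi_{b_j}}\dd\mu\le C2^{-\gamma pj}=C2^{-(2\beta+r/2)j}.$$
At a point that is first covered at level $j$, use
$$(\hth-\theta)^2\le2(|\hth-\theta|-2\varepsilon_j)_+^2+8\varepsilon_j^2.$$
At a point that is never covered, use the bound $4B^2$. Integrating, and taking expectations over the data and the leaves, we obtain
$$\E\int_{K_0}(\hth-\theta)^2\dd\mu\le CM(uh_0)^{-r}\frac{v\log n}{n}+8\varepsilon_0^2+8\sum_{j=1}^{j_*}\varepsilon_j^2\rho_{j-1}+4B^2\rho_{j_*}.$$
The first term is $Cu^{2\beta}$ by the choice of $u$. The other terms are at most $Cu^{2\beta}$, because $\varepsilon_j^2\le C(2^ju)^{2\beta}$ and $2^{-j_*}<2u$.
\end{proof}

The following is our main result.

\begin{theorem}
Suppose {\rm (i)} $\theta$ follows the varying multi-index model of dimension $r$ and degree $q$ on $U$, {\rm (ii)} $\theta$ is $(\beta,\lambda)$-smooth on $U$, {\rm (iii)} $D\ge D_0$, and {\rm (iv)} $\mu$ is supported on a compact set $K\subset\mathbb{B}(0,R)$ whose open $\delta$-neighbourhood lies in $U$, where $0<\delta\le1$. Then, both in regression and in conditional density estimation,
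$$\E\int(\hth-\theta)^2\dd\mu\le C\left(\frac{\log n}{n}\right)^{2\beta/(2\beta+r)}.$$
The constant depends only on $d,D,r,\beta,\lambda,B,\kappa,R,\delta$. In particular it depends neither on the leaves nor on $\mu$.
\end{theorem}

\begin{proof}
Put $R_0:=\delta/3$ and $h_0:=R_0/2$. Cover $K$ by balls $K_0=\mathbb{B}(x_0,R_0)$ with $x_0\in K$, using a number of balls that depends only on $d$ and $R/\delta$. For each ball take $W=\mathbb{B}(x_0,\delta)$, and let $h\le h_0$.

If $x\in K_0$ and $z\in U_0\cap\mathbb{B}(x,h)$, then $\|z-x_0\|<\delta/2$, so $a(z)\ge\omega_s(\delta/2)^s/|W|$. Lemma 3 gives $\pi_h(x)\ge h^r/M$ on $K_0$, with $M\ge1$ depending only on $d,r,\delta$. This implies condition (a) of Lemma 5.

If $\dist(L,K_0)<h$, then every $z\in E(L,h)$ satisfies
$$\|z-x_0\|^2\le2R_0^2+(R_0+h+\sqrt2h)^2<9R_0^2 .$$
Thus $E(L,h)\subset W$. The window also contains the projections of its points onto $L$, which gives condition (b). Apply Lemma 5 and sum over the balls.
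\end{proof}

\begin{cor}
Consider regression with normal errors of fixed positive variance and the uniform design on $[0,1]^d$. Let $U$ be an open set containing the cube. Over all $\theta$ with $|\theta|\le B$ that satisfy {\rm (i)} and {\rm (ii)}, the minimax risk lies between $c\,n^{-2\beta/(2\beta+r)}$ and $C(\log n/n)^{2\beta/(2\beta+r)}$.
\end{cor}

\begin{proof}
The upper bound is Theorem 2. The class contains every $(\beta,\lambda)$-smooth function of the first $r$ coordinates that is bounded by $B$, and for these functions the other coordinates carry no information. The lower bound is therefore the classical one for $r$ variables (\citealt{stone1982}).
\end{proof}

For twice differentiable functions of $(x_1+x_2)/(1+x_3)$ the rate is $(\log n/n)^{4/5}$, whereas the model with two fixed indices gives $n^{-2/3}$. In example (b) of Remark 2 the rate is again $(\log n/n)^{4/5}$, whereas fixed indices give $n^{-4/(d+4)}$.

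\begin{remark}
One estimator attains these rates for all $(r,q,\beta,\lambda)$ with $D_0\le D$, so it adapts to the number of indices and to the smoothness. It also tolerates misspecification. If $\theta$ is only within $\Delta$ of a function satisfying {\rm (i)} and {\rm (ii)}, uniformly on $U$, replace $\varepsilon_j$ by $\varepsilon_j+\Delta$ in the proof of Lemma 5. The risk bound then increases by $C\Delta^2$.
\end{remark}

\section{Case of a large number of variables}

The proof of Theorem 2 gives a constant that grows exponentially with $d$. In the two cases below the same estimator has a polynomial constant. Note that $D_0$ does not depend on $d$, and that $v$ is a polynomial in $d$ for fixed $D$.

\subsection{Case of a design on a convex body}

In high dimension a leaf can cut an exponentially small section from a convex body, and near such leaves Lemma 3 is weak. We use Lemma 2 a second time to show that such leaves carry little of the design.

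\begin{theorem}
Suppose {\rm (i)}--{\rm (iii)} of Theorem 2. Let $K$ be a convex body, symmetric about $x_0$, with $\mathbb{B}(x_0,\delta)\subset K\subset\mathbb{B}(x_0,R)$ and $0<\delta\le1$. Suppose that $\mu$ is supported on $K$ with density at most $A_0/|K|$, and that $U$ contains the dilation of $K$ about $x_0$ by the factor $3+3\beta/r$. Then,
$$\E\int(\hth-\theta)^2\dd\mu\le C\left(\frac{A_0\,(d^4R)^r\,v\log n}{n}\right)^{2\beta/(2\beta+r)},$$
where $C$ depends only on $r,\beta,\lambda,B,\kappa,\delta$.
\end{theorem}

\begin{proof}
Take $x_0$ as the origin. Put $K_1:=(1+1/d)K$ and $\Lambda:=1+p$, and let $W$ be the interior of $\Lambda K_1$. Since $d\ge2$, we have $2K\subset W\subset U$. We apply Lemma 5 with $K_0=K$, $R_0=R$ and $h_0=\delta/d$. A point of $K\cap E(L,h)$ is within $\sqrt2h<\delta$ of $L$, so its projection lies in $2K$. Hence (b) holds.

Fix $z\in U_0\cap W$, and write $L_z=y+N(z)$ with $y\perp N(z)$. For $y'\perp N(z)$ let $f(y'):=|(y'+N(z))\cap K_1|_s$. By the Brunn--Minkowski inequality $f$ is log-concave. It is also even, so it is largest at $0$. Its support lies in an $r$-dimensional ball of radius $3R/2$. Therefore
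$$|K_1|\le(3R)^rf(0)\qquad\text{and}\qquad f(y)\le f(y/\Lambda)^{1+p}f(0)^{-p}.$$
By scaling, $|L_z\cap W|_s=\Lambda^sf(y/\Lambda)$ and $a(z)=\Lambda^{-r}f(y/\Lambda)/|K_1|$. Consequently
$$a(z)^{-p}\,\frac{|L_z\cap K_1|_s}{|L_z\cap W|_s}=\Lambda^{rp-s}|K_1|^p\frac{f(y)}{f(y/\Lambda)^{1+p}}\le\Lambda^{rp-s}(3R)^{rp}.$$
Now apply Lemma 2 with $A=K_1$ and $\varphi=a^{-p}$. Since $|W|=\Lambda^d|K_1|\le e\Lambda^d|K|$, the exponential factors cancel:
$$\int_{K_1}a^{-p}\le e\,\Gamma\Lambda^{r(1+p)}(3R)^{rp}|K| .$$

For $x\in K$ and $h\le h_0$ we have $\mathbb{B}(x,h)\subset K_1$. Lemma 3, Jensen's inequality and Fubini's theorem give
$$\int_K\pi_h^{-p}\dd\mu\le\left(c_r^{-1}d^{3r/2}h^{-r}\right)^p\frac{A_0}{|K|}\int_{K_1}a^{-p}.$$
As $p\ge1$ and $A_0\ge1$, condition (a) holds with $M=CA_0d^{5r/2}R^r$. Then $Mh_0^{-r}\le CA_0(d^4R)^r$, and Lemma 5 completes the proof.
\end{proof}

For the uniform design on $[0,1]^d$ we can take $A_0=1$, $\delta=1/2$ and $R=\sqrt d$. With $D=D_0$ and the other parameters fixed, a sample size polynomial in $d$ then suffices for any given accuracy.

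\subsection{Case of the manifold-index model}

Let $\mathcal{M}\subset\R^d$ be a compact $r$-dimensional $C^2$ submanifold without boundary and with reach at least $\tau$. Let $U$ be its open $\tau$-neighbourhood, and let $\Pi_{\mathcal M}:U\to\mathcal{M}$ be the nearest-point projection. Here the leaves turn at a bounded speed, so the windows can be chosen directly.

\begin{theorem}
Suppose {\rm (i)} $\theta=g\circ\Pi_{\mathcal M}$ on $U$ for some function $g$, {\rm (ii)} $\theta$ is $(\beta,\lambda)$-smooth on $U$, {\rm (iii)} $D\ge D_0$ with $q=0$, {\rm (iv)} $\mu$ is supported within distance $\tau_0<\tau$ of $\mathcal{M}$, and {\rm (v)} for each $h\le1$, $\mathcal{M}$ is covered by at most $Mh^{-r}$ balls of radius $h$ with centers in $\mathcal{M}$. Then,
$$\E\int(\hth-\theta)^2\dd\mu\le C\left(\frac{Mv\log n}{n}\right)^{2\beta/(2\beta+r)},$$
where $C$ depends only on $r,\beta,\lambda,B,\kappa,\tau,\tau_0$.
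\end{theorem}

\begin{proof}
The map $\Pi_{\mathcal M}$ is locally Lipschitz, and its fibres in $U$ are the open normal discs of radius $\tau$ (\citealt{federer1959}). So (V1) and (V2) hold with $N(x)$ the normal space at $\Pi_{\mathcal M}(x)$. The angle $\alpha$ between the tangent spaces at $c,c'\in\mathcal{M}$ satisfies $\sin(\alpha/2)\le\|c-c'\|/(2\tau)$ (\citealt{boissonnat2019}).

Let $c$ be a center in (v), and let $x$ be a point of the support with $\|\Pi_{\mathcal M}(x)-c\|\le h$. The components of $x-c$ normal and tangent to $\mathcal{M}$ at $c$ have lengths at most $\tau_0+h$ and $2h$, respectively. Take the window centered at $c$ with normal semi-axes $(\tau_0+\tau)/2$ and tangent semi-axes $C_1h$. There are $C_1$ and $h_0\le1$, depending only on $\tau$ and $\tau_0$, such that for $h\le h_0$ this window contains all such $x$ and lies in $W=\mathbb{B}(c,\tau)\subset U$.

By Lemma 4, Theorem 1 applies to each of these windows with $\varepsilon=\lambda(C_1h)^\beta$. The risk is therefore at most $C(h^{2\beta}+Mh^{-r}v\log n/n)$. Take $h=(Mv\log n/n)^{1/(2\beta+r)}$. If this value exceeds $h_0$, the claim follows from the trivial bound $4B^2$.
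\end{proof}

\begin{remark}
Theorem 4 allows a scalar response for every $r$, any smoothness, sub-Gaussian noise and any design in the tube, with no rank condition on the link. The smoothness is imposed on $\theta$ itself. Unlike the result of \cite{wu2026}, it provides neither an efficient algorithm nor estimates of the tangent spaces.
\end{remark}

\section{Conclusion}

The dimension reduction obtained from large bandwidths does not need a common index space. When the irrelevant directions form disjoint flat leaves of codimension $r$, the $r$-dimensional rate is attainable from the data up to a logarithm, at a cost that does not depend on how the leaves turn.

Three questions remain open. We do not know whether the logarithm is necessary. We do not know whether the exponent stays the same when (V1) is dropped, or when the design reaches the boundary of the domain. Finally, the estimator may use $n^{O(v)}$ bands, so it is not a practical procedure. A fast method with the same guarantee is still to be found.

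\end{document}
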